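# The Price of Giving Up: Tight Running Times for Linear Models under α-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin-based $\alpha$-loss turns logistic regression ($\alpha=1$) into a non-convex method ($\alpha>1$) that "gives up" on outliers. Sypherd et al. (2023) argue that its optima resist label noise, and they observe that robustness is traded against ease of optimization. We determine the computational side of this tradeoff. Let $\beta=1-1/\alpha$, and let features have norm at most $1$ and parameters norm at most $r$. Minimizing the $\alpha$-risk to additive error $\epsilon$ takes time
$$(\epsilon/\beta)^{\Theta((\beta r/\epsilon)^2)}$$
whenever $\beta\log^2(2/\beta)\le\epsilon\le\epsilon_0$ and $\beta r/\epsilon$ exceeds a constant. For fixed small $\epsilon$, our bounds match for all $\alpha\in(1,\infty]$. The upper bound is attained by randomly reweighted logistic regression. The lower bound assumes Gap-ETH, and near $\alpha=1$ it holds even for separable data with symmetric label noise. At fixed accuracy, polynomial time therefore ends at $\alpha-1\asymp1/r$, which is where the loss starts to discount outliers by more than a constant factor. A kernel predictor reaches the same risk with a quadratically smaller exponent.

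## 1 INTRODUCTION

Linear models are cheap to evaluate and easy to audit, but label noise can ruin them when they are trained with a convex loss (Long and Servedio, 2010). Sypherd et al. (2023) propose to keep the model and change the loss. They use the margin-based $\alpha$-loss, which departs continuously from the logistic loss as $\alpha$ grows past $1$ and pays less and less attention to badly misclassified examples.

Their guarantees concern the optima and gradients of the resulting non-convex risk. A natural improvement would be an efficient algorithm that finds those optima. Since the non-convexity is introduced gradually, one may hope for a range of $\alpha$ in which the loss already ignores outliers but is still easy to minimize. In this work, we show that in the worst case there is no such range, and we identify the rate at which the cost grows.

Write $\beta=1-1/\alpha$, let $r$ be the radius of the parameter ball and $\epsilon$ the accuracy, and define
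$$N:=\Big(\frac{\beta r}{\epsilon}\Big)^2\log\Big(e+\frac{\epsilon}{\beta}\Big).\tag{1}$$
We make four contributions.

1. In Theorem 1, we show under Gap-ETH that minimizing the $\alpha$-risk requires time $e^{\Omega(N)}$. The hard dataset has the same three types of example as that of Long and Servedio.
2. In Theorem 2, we show that $e^{O(N)}$ weighted logistic regressions suffice.
3. In Corollary 1, we deduce that discounting the worst outlier by a factor $e^{K}$ costs time $r^{\Theta(K^2/\epsilon^2)}$. This conclusion depends on the logarithm in (1) being present in both bounds.
4. In Theorem 3, we show that a non-linear predictor can match the best linear one in time $e^{O(\beta r/\epsilon)}$ times a polynomial. Most of the exponent $N$ is therefore paid for keeping the model simple.

### 1.1 Related Work

**α-loss.** The loss was brought to classification by Sypherd et al. (2019), and for $\alpha\ge1$ it agrees with the generalized cross entropy of Zhang and Sabuncu (2018). The closest analysis of its optimization is by Sypherd et al. (2020), who work in our setting. They show that normalized gradient descent succeeds for $\alpha$ in a distribution-dependent neighborhood of $1$, with an accuracy guarantee no better than $(\alpha-1)(r+\log2)^2$. This needs $\alpha-1\le\epsilon/r^2$. We reach $\alpha-1=O(\epsilon/r)$ in polynomial time on all data, and show that this range is maximal.

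**Complexity of Non-Convex Losses.** Zhang et al. (2015) minimize any $1$-Lipschitz loss by random initialization in time $\exp(O((r/\epsilon)^2\log(r/\epsilon)))$. For the $\alpha$-loss, Theorem 2 gains a factor $\beta^2$ in this exponent. Diakonikolas et al. (2019) give nearly tight bounds for properly learning large-margin halfspaces at constant approximation ratios. They, and earlier Birnbaum and Shalev-Shwartz (2012), also give algorithms whose exponents fall quadratically with the ratio, much as ours falls with $1/\beta$. Goel et al. (2021) prove tight bounds for training a ReLU and separate proper from improper learning there. We know of no earlier lower bound that tracks a loss as it approaches convexity.

**Techniques.** Concave penalties are known to encode hard problems by promoting sparsity (Ge et al., 2011; Chen et al., 2017). In our reduction the penalty is created by the label noise, and the main task is to obtain the optimal number of bits per unit of squared norm. Our algorithm combines a majorization step (Hunter and Lange, 2004) with the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). Theorem 3 uses the kernel of Shalev-Shwartz et al. (2011) and the canonical link (Reid and Williamson, 2010).

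## 2 PRELIMINARIES

### 2.1 Margin-Based α-loss

Let $\sigma(z)=1/(1+e^{-z})$, and let $\tilde l^1(z)=-\log\sigma(z)$ be the logistic loss.

**Definition 1.** For $\alpha\in(1,\infty]$ and $\beta=1-1/\alpha\in(0,1]$, the margin-based $\alpha$-loss is
$$\tilde l^\alpha(z):=\frac{1-\sigma(z)^\beta}{\beta}=h(\tilde l^1(z)),\qquad h(x):=\frac{1-e^{-\beta x}}{\beta}.\tag{2}$$

An example of margin $z$ enters the gradient with weight
$$w(z):=-\frac{d}{dz}\tilde l^\alpha(z)=\sigma(z)^\beta\sigma(-z),$$
which is $\sigma(z)^\beta$ times its logistic weight. On margins in $[-r,r]$, the strongest discount is $\sigma(-r)^\beta\in[e^{-\beta r}/2,\,e^{-\beta r}]$. We therefore call $K:=\beta r$ the *give-up level*.

### 2.2 Optimization Setup

Let $\mathbb B_d(r)$ be the Euclidean ball of radius $r\ge1$. A *sample* consists of examples $(x^i,y^i)\in\mathbb B_d(1)\times\{-1,+1\}$ with probabilities $\pi_i$, for $i\in[m]$. All inputs are rational. The $\alpha$-risk is
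$$R_\alpha(\theta):=\sum_{i}\pi_i\,\tilde l^\alpha(\langle y^ix^i,\theta\rangle).$$
Given a sample and $(\beta,r,\epsilon)$, the task is to find an *$\epsilon$-minimizer*, that is, $\theta\in\mathbb B_d(r)$ with
$$R_\alpha(\theta)\le\min_{\mathbb B_d(r)}R_\alpha+\epsilon.\tag{3}$$
Randomized algorithms must succeed with probability $2/3$.

We allow $\alpha$ and $\epsilon$ to be tuned to the radius. A *schedule* assigns rationals $\beta(r),\epsilon(r)\in(0,1]$ to all large integers $r$. We require that they be computable in time $\mathrm{polylog}(r)$ and that $N(r+1)\le2N(r)$. Two examples are constant $(\alpha,\epsilon)$ and constant $(K,\epsilon)$.

We use the following standard hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Gap-ETH.** There are constants $c_0,\rho_0,D>0$ for which no randomized $O(2^{c_0n})$-time algorithm solves this problem: given a 3-CNF with $n$ variables and at most $Dn$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a $\rho_0$ fraction of the clauses.

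## 3 HARDNESS FOR LINEAR MODELS

### 3.1 A Dataset That Encodes a Formula

A *block formula* has variables $v_1,\dots,v_k\in[q]$. Each clause consists of three literals "$v_{i_j}\in A_j$", $j=1,2,3$, where the sets $A_j\subseteq[q]$ are not all empty. A clause is satisfied if exactly one of its literals is true.

We work in $\mathbb R^{kq}$ with basis $e_{i,v}$, and use parameters $M,\lambda,\gamma>0$. For each clause, the clean sample $\mathcal S$ receives the following examples, all with label $+1$.

- For each $j$ and each $v\in[q]$, a **large margin** example $e_{i_j,v}$ of weight $\lambda$.
- For each $j$, a **puller** $M^{-1}\sum_{v\in[q]}e_{i_j,v}$ of weight $1$.
- One **penalizer** $M^{-1}\sum_j\sum_{v\in A_j}e_{i_j,v}$ of weight $\gamma$.

The weights are then normalized. The names are borrowed from Long and Servedio (2010). All features lie in $[0,1]$, and the all-ones vector separates $\mathcal S$.

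The noisy sample $\hat{\mathcal S}$ flips the label on a fraction $p\in(0,1/2)$ of the weight of each example. For $\alpha$ far from $1$ we use a variant $\check{\mathcal S}$, which splits the weight of $(x,+1)$ equally between $(x,+1)$ and $(x/2,-1)$. We *decode* a parameter vector by setting $v_i=\arg\max_v\theta_{i,v}$.

**Proposition 1.** *Fix $\rho\in(0,1)$. In each case below, $M,\lambda,\gamma$ can be computed in polynomial time so that the following holds. If the formula is satisfiable, then every $\theta\in\mathbb R^{kq}$ obeying (3) decodes to an assignment that violates less than a $\rho$ fraction of the clauses.*

*(a) The sample is $\hat{\mathcal S}$ and, for constants $\epsilon_0,C>0$ depending only on $(p,\rho)$,*
$$\beta\log^2(2/\beta)\le\epsilon\le\epsilon_0,\qquad q\le(\epsilon/\beta)^{1/4},\qquad r\ge C\sqrt k\,\epsilon/\beta.$$

*(b) The sample is $\check{\mathcal S}$, a constant $\beta_0>0$ is fixed and, for constants $\epsilon_1,C>0$ depending only on $(\beta_0,\rho)$,*
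$$\beta\ge\beta_0,\qquad\epsilon\le\epsilon_1,\qquad q=2,\qquad r\ge C\sqrt k.$$

The proof is in Appendix A.1. Intuitively, the puller forces the coordinates of a block to have a sum of order $M$. The flipped large margin examples then charge in proportion to $\sum_vh(\theta_{i,v})$. For the logistic loss $h$ is linear, and this charge does not depend on how the sum is split. For $\alpha>1$ it is cheaper, by order $\beta M$, to give up completely on a single example.

With $M\asymp\epsilon/\beta$, each block must therefore choose one of $q$ examples to give up on. The choice carries order $\log M$ bits and uses squared norm of order $M^2$. The ball has room for order $(r/M)^2\log M\asymp N$ bits.

### 3.2 The Lower Bound

**Theorem 1.** *Fix a rational $p\in(0,1/2)$.*

*(a) Assume Gap-ETH. There are $\epsilon_0,c,C>0$ such that, along any schedule with $\beta\log^2(2/\beta)\le\epsilon\le\epsilon_0$ and $\beta r\ge C\epsilon$, every algorithm for finding an $\epsilon$-minimizer takes time at least $e^{cN}$ for infinitely many $r$. This holds on samples with $m,d=O(r^2)$ that arise from linearly separable data by symmetric label noise of rate $p$.*

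*(b) Assume Gap-ETH. For every sufficiently small constant $\epsilon$, there are $c,C>0$ such that the same bound holds on general samples with $m,d=O(r^2)$, along any schedule with $\alpha\in(1,\infty]$ and $\beta r\ge C$.*

*(c) Assume only the Exponential Time Hypothesis (ETH). For some constant $\epsilon>0$, no deterministic algorithm finds an $\epsilon$-minimizer in time $f(\lceil\beta r\rceil)\cdot\mathrm{poly}(r,\text{input length})$, for any computable $f$.*

The proof is in Appendix A.2. Proposition 1 places no bound on $\|\theta\|$, so allowing outputs outside the ball does not help.

## 4 A MATCHING ALGORITHM

The lower bound suggests that the hard part is deciding which examples to give up on. Algorithm 1 leaves that decision to a random linear model.

**Algorithm 1: Giving Up at Random**

1. **Given:** a sample, $\beta$, $r$, and $\epsilon\in(0,1]$.
2. If $\epsilon\ge6\beta$, set $\tau=\epsilon/(2\beta)$ and $\nu^2=\tau^2/(16\log\tau)$. Otherwise set $\tau=0$ and $\nu^2=\epsilon/(2\beta)$.
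3. **for** $t=1,\dots,T:=\lceil4e^{r^2/(2\nu^2)}\rceil$:
   - Draw $g\sim\mathcal N(0,\nu^2I_d)$.
   - Set $D_t(i)=\pi_i\exp\big(-\beta\,[\tilde l^1(\langle y^ix^i,g\rangle)-\tau]_+\big)$.
   - Find $\theta_t$ minimizing $\sum_iD_t(i)\,\tilde l^1(\langle y^ix^i,\theta\rangle)$ over $\mathbb B_d(r)$ to within $\epsilon/4$.
4. **Return** the $\theta_t$ of least $\alpha$-risk.

**Theorem 2.** *For every sample and every $\alpha\in(1,\infty]$, Algorithm 1 returns an $\epsilon$-minimizer with probability at least $2/3$. It solves $T\le\lceil4e^{32N}\rceil$ convex programs, each in polynomial time.*

The proof is in Appendix A.3. The threshold $\tau$ is what makes the exponent quadratic in $\beta$. At the optimum, only an $O(1/\tau)$ fraction of the examples have logistic loss of order $\tau$ or more. The remaining examples keep their full weight even when $g$ predicts their margins poorly.

Taken together, Theorems 1 and 2 locate the end of polynomial time.

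**Corollary 1.** *Assume Gap-ETH and fix a sufficiently small $\epsilon>0$.*

1. *Along a schedule, $\epsilon$-minimizers can be found in time polynomial in $r$ and the input length if $\beta r$ is bounded. They cannot if $\beta r\to\infty$.*
2. *At a constant give-up level $K\ge C\epsilon$, the optimal running time on samples with $m,d=O(r^2)$ is $r^{\Theta(K^2/\epsilon^2)}$, with absolute implied constants.*

Indeed, bounded $\beta r$ gives $N=O(\log r)$. For $s:=\beta r/\epsilon\ge1$ we have $\log r=\log s+\log(\epsilon/\beta)\le s\log(e+\epsilon/\beta)$, so that
$$N\ge s\log r.\tag{4}$$
Finally, at constant $K$ we have $N\sim(K/\epsilon)^2\log r$.

## 5 THE COST OF SIMPLICITY

We now allow an arbitrary predictor but keep the linear benchmark. An arbitrary predictor can memorize a sample, so the statement concerns the population risk.

**Theorem 3.** *Let $6\beta\le\epsilon\le1$. There is an algorithm that draws $n=O(r^2/\epsilon^2)\,e^{O(\beta r/\epsilon)}$ examples from any distribution on $\mathbb B_d(1)\times\{-1,+1\}$, runs in time $\mathrm{poly}(n,d)$, and with probability $2/3$ returns $H:\mathbb B_d(1)\to\mathbb R$ with*
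$$\mathbb E\,\tilde l^\alpha(YH(X))\le\min_{\theta\in\mathbb B_d(r)}\mathbb E\,\tilde l^\alpha(\langle YX,\theta\rangle)+\epsilon.$$

The proof is in Appendix A.4. A learner that must return a linear model can be run on draws from a given sample, so it is subject to Theorem 1. For instance, at fixed small $\epsilon$ and give-up level $K=\lceil\log r\rceil$, the kernel predictor takes polynomial time, while a linear model takes time $r^{\Theta(\log^2r)}$.

## 6 CONCLUSION

Under Gap-ETH, we have determined up to constant factors the exponent of the time needed to train a linear model with the $\alpha$-loss. Polynomial time is possible only while every example keeps a constant fraction of its logistic weight. An efficient version of the guarantees of Sypherd et al. (2023) beyond that range must either restrict the data further than separability and symmetric noise, or aim at something other than minimizing the $\alpha$-risk.

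Our lower bounds concern the $\alpha$-risk and make no claim about classification error. We also do not claim that the dependence on $\epsilon$ is tight below $\beta\log^2(2/\beta)$, or that Theorem 3 is optimal.

### References

- Birnbaum, A. and Shalev-Shwartz, S. (2012). Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NeurIPS*.
- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. (2017). Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*.
- Diakonikolas, I., Kane, D., and Manurangsi, P. (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*.
- Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
- Ge, D., Jiang, X., and Ye, Y. (2011). A note on the complexity of $L_p$ minimization. *Mathematical Programming*.
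- Goel, S., Klivans, A., Manurangsi, P., and Reichman, D. (2021). Tight hardness results for training depth-2 ReLU networks. *ITCS*.
- Guruswami, V., Lin, B., Ren, X., Sun, Y., and Wu, K. (2024). Parameterized inapproximability hypothesis under exponential time hypothesis. *STOC*.
- Hunter, D. and Lange, K. (2004). A tutorial on MM algorithms. *The American Statistician*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*.
- Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- Reid, M. and Williamson, R. (2010). Composite binary losses. *JMLR*.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Shalev-Shwartz, S., Shamir, O., and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*.
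- Sypherd, T., Diaz, M., Sankar, L., and Kairouz, P. (2019). A tunable loss function for binary classification. *ISIT*.
- Sypherd, T., Diaz, M., Sankar, L., and Dasarathy, G. (2020). On the α-loss landscape in the logistic model. *ISIT*. arXiv:2006.12406.
- Sypherd, T., Stromberg, N., Nock, R., Berisha, V., and Sankar, L. (2023). Smoothly giving up: robustness for simple models. arXiv:2302.09114.
- Zhang, Y., Lee, J., Wainwright, M., and Jordan, M. (2015). Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
- Zhang, Z. and Sabuncu, M. (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*.

## Appendix A: Further Results and Proofs

Write $l=\tilde l^\alpha$. We repeatedly use that $l$ is decreasing and $1$-Lipschitz, that $0\le l(z)\le\min\{\tilde l^1(z),e^{-z},1/\beta\}$, and that
$$w(z)=e^{-(1-\beta)z}w(-z),\qquad l(-z)=h(z)+e^{-\beta z}l(z).\tag{5}$$
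Both identities follow from $\sigma(-z)=e^{-z}\sigma(z)$.

### A.1 Proof of Proposition 1

The argument has three steps.

1. We show that a clean example and its corrupted copy together prefer a unique margin $z^*>0$.
2. We show that a nearly optimal block is close to $Mz^*$ times a basis vector.
3. We show that the penalizers then count violated clauses.

A clean example of margin $z$ contributes $\varphi(z)$ per unit weight, where
$$\varphi(z)=(1-p)\,l(z)+p\,l(-z)\ \text{ for }\hat{\mathcal S},\qquad\varphi(z)=\tfrac12l(z)+\tfrac12l(-z/2)\ \text{ for }\check{\mathcal S}.$$
Both functions are $1$-Lipschitz. We take $\beta\in[0,1/2]$ in the first case, with $\beta=0$ meaning the logistic loss, and $\beta\in[\beta_0,1]$ in the second.

**Lemma 1.** *In both cases $\varphi$ has a unique minimizer $z^*$ and increases on $[z^*,\infty)$. There are constants $z_-,z_+>0$ and a function $\omega:(0,\infty)\to(0,1]$, all independent of $\beta$, such that $z_-\le z^*\le z_+$ and*
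$$\varphi(z)\ge\varphi(z^*)+\omega(\eta)\quad\text{whenever }|z-z^*|\ge\eta.$$

*Proof.* In the first case, (5) gives $\varphi'(z)=w(-z)\big(p-(1-p)e^{-(1-\beta)z}\big)$. This changes sign once, from negative to positive, at $z^*=\alpha\log\frac{1-p}{p}$.

In the second case, (5) shows that $l(z)+l(-z)$ is nondecreasing in $|z|$. Hence for $z\le0$ we have $2\varphi(z)\ge l(z)+l(-z)\ge2\varphi(0)$. For $z>0$, the derivative $\varphi'(z)$ has the sign of $w(-z/2)/w(z)-2$. The function $\kappa:=-w'/w=(1+\beta)\sigma-\beta$ is increasing, and it satisfies $\kappa(z)+\kappa(-z)\ge0$ and $\kappa(z)\ge\tanh(z/2)$. Therefore
$$\frac{d}{dz}\log\frac{w(-z/2)}{w(z)}=\tfrac12\kappa(-z/2)+\kappa(z)\ge\tfrac12\tanh(z/2).$$
The ratio thus increases strictly from $1$ to $\infty$, and $\varphi'$ changes sign once on $(0,\infty)$.

In both cases $z^*$ is positive and continuous in $\beta$, so compactness gives $z_\pm$. With $\eta'=\min\{\eta,z_-\}$, the excess of $\varphi$ on $|z-z^*|\ge\eta$ is at least $\min_\pm\varphi(z^*\pm\eta')-\varphi(z^*)$. This is positive and continuous in $\beta$, which gives $\omega$. ∎

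Fix
$$\omega_1=\omega(z_-/2),\qquad\eta=\min\{z_-/6,\ \rho\omega_1/12\}.$$
The puller and large margin examples of a block $\vartheta\in\mathbb R^q$ contribute
$$G(\vartheta):=\varphi\Big(M^{-1}\sum_v\vartheta_v\Big)+\lambda\sum_v\varphi(\vartheta_v).$$
Say that $\vartheta$ *selects* $v$ if $\|\vartheta/M-z^*e_v\|_1\le\eta$. In that case $\vartheta_v$ is its unique largest coordinate. Call $(M,\lambda,\gamma)$ *selective* if $\lambda q\le1$, $\gamma\le1$, $M\ge3\sqrt q$, and there is a number $G^*$ such that:

- **(S1)** $G\ge G^*$ everywhere.
- **(S2)** If $G(\vartheta)\le G^*+\gamma$, then $\vartheta$ selects some $v$.
- **(S3)** Every $v$ is selected by some $\vartheta$ with $G(\vartheta)\le G^*+\eta\gamma$.

The condition $M\ge3\sqrt q$ places all examples in the unit ball.

**Lemma 2.** *For $\hat{\mathcal S}$, there are positive rational constants $\mu,c_1,\delta_0,M_0$ with the following property. If*
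$$M\ge\max\{M_0,\ q^4,\ \log^2(1/\beta)\}\quad\text{and}\quad\delta:=\beta M\le\delta_0,$$
*then $(M,\lambda,\gamma)$ is selective for $\lambda=\mu/(pM)$ and $\gamma=c_1\delta$.*

*Proof.* Choose the constants so that
$$\mu(z_++1)<\omega(\eta/4),\qquad\delta_0\le\frac1{2(z_++1)},\qquad c_1\le\mu\min\Big\{1,\frac\eta8,\frac{\eta z_-}{32}\Big\}.$$
Then $\gamma\le\mu\le1$, and the other two size conditions hold for large $M_0$. By (5),
$$\varphi(z)\ge p\,h(|z|)\ \text{ for all }z,\qquad\varphi(z)\le p\,h(z)+e^{-z}\ \text{ for }z\ge0.\tag{6}$$
Put $\xi=\vartheta/M$, $S=\sum_v\xi_v$ and $L=\|\xi\|_1$. Let $F(x)=h(Mx)/M=(1-e^{-\delta x})/\delta$. Then
$$G(\vartheta)\ge\varphi(S)+\mu\sum_vF(|\xi_v|).\tag{7}$$
Define $G^*=\inf_s\{\varphi(s)+\mu F(|s|)\}$. Since $F(x)\le x$, we have $G^*\le\varphi(z^*)+\mu z_+$. By the choice of $\mu$, the infimum is attained at some $s^*$ with $|s^*-z^*|<\eta/4$.

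*(S1).* The function $F$ is increasing and subadditive on $[0,\infty)$, so (7) gives $G\ge G^*$.

*(S2).* Suppose $G(\vartheta)\le G^*+\gamma$, which is at most $\varphi(z^*)+\mu(z_++1)$. By (7),
$$|S-z^*|<\eta/4\quad\text{and}\quad F(L)\le z_++1.$$
The first bound gives $L\ge S\ge z_-/2$. The second gives $e^{-\delta L}\ge1/2$, so $F'\ge1/2$ and $F''\le-\delta/2$ on $[0,L]$. Thus $F(x)+\delta x^2/4$ is concave on $[0,L]$ and vanishes at $0$, which makes it subadditive there. It follows that
$$\sum_vF(|\xi_v|)\ge F(L)+\frac\delta4\big(L^2-\|\xi\|_2^2\big)\ge F(S)+\frac{L-S}2+\frac\delta4L\big(L-\|\xi\|_\infty\big).$$
Substituting in (7) and using $\varphi(S)+\mu F(S)\ge G^*$, we obtain
$$L-S\le\frac{2\gamma}\mu\le\frac\eta4,\qquad L-\|\xi\|_\infty\le\frac{8c_1}{\mu z_-}\le\frac\eta4.$$
Let $v$ maximize $|\xi_v|$. If $\xi_v<0$, then $L-S\ge2\|\xi\|_\infty\ge z_--\eta/2>\eta/4$, a contradiction. So $\xi_v>0$, and
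$$\|\xi-z^*e_v\|_1\le2(L-\xi_v)+|S-z^*|\le\eta.$$

*(S3).* Let $\Lambda=\log(1/\beta)$ and $x=(q-1)\Lambda/M$, and note that $q\Lambda/M\le M^{-1/4}$. Set $\vartheta_v=M(s^*-x)$, and set every other coordinate to $\Lambda$. For large $M_0$, all coordinates are at least $\Lambda$, and $\vartheta$ selects $v$ because $\eta/4+2x\le\eta$. By (6),
$$G(\vartheta)\le\varphi(s^*)+\mu\big(F(s^*-x)+x\big)+\lambda q\beta.$$
Concavity gives $F(s^*)-F(s^*-x)\ge xe^{-\delta s^*}\ge x(1-\delta s^*)$. Hence
$$G(\vartheta)-G^*\le\mu\delta s^*x+\frac{\mu q\delta}{pM^2}\le\mu\delta\,(2z_++1/p)\,M^{-1/4},$$
which is at most $\eta\gamma$ for large $M_0$. ∎

**Lemma 3.** *For $\check{\mathcal S}$ and $q=2$, some rational triple $(M,\lambda,\gamma)$ is selective for all $\beta\in[\beta_0,1]$.*

*Proof.* Choose $\lambda$ with $\lambda(1+1/\beta_0)\le\omega(\eta/2)$, then $\gamma<\lambda\omega(1)$, and then $M$ large. In particular, take $Mz_-/4\ge z_+$. Put
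$$G^*=(1+\lambda)\varphi(z^*)+\lambda\varphi(Mz_-/4).$$
By symmetry assume $\vartheta_1\ge\vartheta_2$, and let $S=(\vartheta_1+\vartheta_2)/M$.

If $|S-z^*|\ge\eta/2$, then $G-G^*\ge\omega(\eta/2)-\lambda/\beta_0\ge\lambda>\gamma$. Otherwise $\vartheta_1\ge Mz_-/4$, so $G-G^*\ge\lambda(\varphi(\vartheta_2)-\varphi(z^*))\ge0$. This proves (S1).

It also shows that $G\le G^*+\gamma$ forces $|S-z^*|<\eta/2$ and $|\vartheta_2-z^*|<1$. Then $\|\vartheta/M-z^*e_1\|_1\le\eta/2+2(z_++1)/M\le\eta$, which proves (S2).

For (S3), take $\vartheta=((M-1)z^*,z^*)$. It selects $1$, and $G(\vartheta)-G^*\le\lambda(\varphi(\infty)-\varphi(Mz_-/4))$. This tends to $0$ as $M\to\infty$, uniformly in $\beta\ge\beta_0$. ∎

We now finish the proof. For a selective triple, $R_\alpha(\theta)$ is $1/W$ times the average over clauses of
$$\sum_{j=1}^3G(\theta_{i_j})+\gamma\,\varphi\Big(M^{-1}\sum_{j=1}^3\sum_{v\in A_j}\theta_{i_j,v}\Big),\tag{8}$$
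where $W=3(1+\lambda q)+\gamma\le7$. By (S1), the quantity (8) is always at least $B:=3G^*+\gamma\varphi(z^*)$. If all three blocks select values, then the argument of $\varphi$ in (8) is within $3\eta$ of $z^*$ times the number of true literals.

*Completeness.* Given a satisfying assignment, fill each block using (S3). The resulting vector has norm at most $2z_+M\sqrt k$. For every clause, (8) is at most $B+6\eta\gamma\le B+\gamma\rho\omega_1/2$.

*Soundness.* Take any $\theta$ and any clause violated by its decoding. If one of the clause's blocks selects no value, then (8) exceeds $B+\gamma$ by (S2). Otherwise the argument of $\varphi$ is at distance at least $z_--3\eta\ge z_-/2$ from $z^*$. In either case (8) is at least $B+\gamma\omega_1$.

The conclusion of the proposition therefore holds whenever
$$r\ge2z_+M\sqrt k\quad\text{and}\quad\epsilon<\gamma\rho\omega_1/14.\tag{9}$$
Lemma 3 now gives (b).

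For (a), take $M=\lceil C_1\epsilon/\beta\rceil$ with an integer constant $C_1\ge15/(c_1\rho\omega_1)$. Then $M\ge\epsilon/\beta\ge\max\{q^4,\log^2(2/\beta)\}$. If $\epsilon_0$ is small, then so is $\beta$, and hence $M\ge M_0$ and $C_1\epsilon\le\delta\le2C_1\epsilon\le\delta_0$. Lemma 2 applies, and (9) holds with $C=4z_+C_1$. ∎

### A.2 Proof of Theorem 1

**Parts (a) and (b).** Start from a Gap-ETH instance with $n$ variables, and apply the standard reduction to exactly-one clauses. Each clause $x\vee y\vee z$ becomes
$$(\neg x,a_1,a_2),\qquad(a_2,y,a_3),\qquad(a_3,a_4,\neg z)$$
with four fresh variables. These can be set to satisfy all three clauses if and only if $x\vee y\vee z$ holds. The new instance has at most $n'=(1+4D)n$ variables and gap $\rho=\rho_0/3$.

If $kb\ge n'$, we may group the variables into $k$ blocks of $b$ bits. Each literal then has the form "$v_i\in A$", so we have a block formula with $q=2^b$.

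Let $C'$ denote the constant of Proposition 1. For (a), set
$$k=\Big\lfloor\Big(\frac{\beta r}{C'\epsilon}\Big)^2\Big\rfloor,\qquad b=\Big\lfloor\tfrac14\log_2(\epsilon/\beta)\Big\rfloor.$$
We take $\epsilon_0$ small enough that $b\ge1$, and $C$ large enough that $k\ge1$.

For (b), choose $\beta_0$ so that $\beta\log^2(2/\beta)\le\epsilon_0$ for all $\beta\le\beta_0$, and let $\epsilon\le\min\{\epsilon_0,\epsilon_1\}$. When $\beta\le\beta_0$, use the same $k$ and $b$ with $\epsilon_0$ in place of $\epsilon$, since an $\epsilon$-minimizer is an $\epsilon_0$-minimizer. When $\beta>\beta_0$, use Proposition 1(b) with $k=\lfloor(r/C')^2\rfloor$ and $b=1$.

In every case $kb\ge c_2N$ for a constant $c_2>0$, which in (b) depends on $\epsilon$. Choose the least $r$ with $kb\ge n'$. For large $n$, minimality and $N(r)\le2N(r-1)$ give $N(r)\le2n'/c_2$. The sample has $m,d=O(kbq)=O(r^2)$. By (4), $\log r\le N/C\le2n'/(c_2C)$. So for large $C$, finding $r$ and building the sample take time $r^{O(1)}=O(2^{c_0n})$.

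Suppose an algorithm took time at most $e^{cN}$ for all large $r$. Run it, decode, and accept if less than a $\rho$ fraction of the clauses are violated. By Proposition 1, this solves the Gap-ETH instance with probability $2/3$. For small $c$ it takes time $O(2^{c_0n})$, a contradiction.

**Part (c).** Guruswami et al. (2024) prove the following under ETH. There is $\rho'>0$ such that, for constraint systems of arity two with $k_0$ variables over an alphabet $\Sigma$, no algorithm running in time $f(k_0)$ times a polynomial in the instance size distinguishes satisfiable systems from those in which every assignment violates a $\rho'$ fraction of the constraints.

Given such a system, we may assume that each constraint allows some pair of values. Create a block variable $v_a$ for each variable $a$, and a block variable $v_{ab}$ for each ordered pair. All range over $\Sigma^2$, and we ignore the second component of $v_a$. Encode $\Sigma$ in $\lceil\log_2|\Sigma|\rceil$ bits. For each constraint on $(a,b)$ and each parity $\chi$ of these bits, add three clauses, padded with empty literals:

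1. The value $v_{ab}$ satisfies the constraint.
2. Exactly one of $\chi(\text{first component of }v_{ab})=1$ and $\chi(v_a)=0$ holds.
3. Exactly one of $\chi(\text{second component of }v_{ab})=1$ and $\chi(v_b)=0$ holds.

Satisfiability is preserved. Distinct symbols differ on half of the parities, so a constraint violated by $(v_a,v_b)$ has at least a sixth of its clauses violated.

Apply Proposition 1(a) with $\rho=\rho'/6$, $k=k_0+k_0^2$, $q=|\Sigma|^2$ and a fixed rational $\epsilon\le\epsilon_0$. Take $\beta=\epsilon/Q$ and $r=\lceil C'\sqrt k\,Q\rceil$, where $Q$ is the maximum of $q^4$ and a large constant. Then $\beta r=O(k_0)$ and $r$ is polynomial in the instance size. An algorithm as in (c) would contradict the quoted theorem. ∎

### A.3 Proof of Theorem 2

We show that each round minimizes a convex upper bound on $R_\alpha$, and that this bound is nearly tight at the optimum with probability at least $\frac12e^{-r^2/(2\nu^2)}$.

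Let $\theta^*$ minimize $R_\alpha$ over $\mathbb B_d(r)$, so that $R_\alpha(\theta^*)\le R_\alpha(0)\le\log2$. Write $a_i=y^ix^i$ and $\ell_i(\theta)=\tilde l^1(\langle a_i,\theta\rangle)$. Define $h_\tau$ by
$$h_\tau(0)=0,\qquad h_\tau'(x)=e^{-\beta[x-\tau]_+}.$$
Then $h_\tau$ is concave, it is linear on $[0,\tau]$, and its derivative is $\beta$-Lipschitz. Comparing derivatives gives $h\le h_\tau\le e^{\beta\tau}h$ on $[0,\infty)$. By concavity and (2),
$$U_g(\theta):=\sum_i\pi_i\Big[h_\tau(\ell_i(g))+h_\tau'(\ell_i(g))\big(\ell_i(\theta)-\ell_i(g)\big)\Big]\ge R_\alpha(\theta).$$
Up to an additive constant, $U_g$ is the objective of the round. Hence $R_\alpha(\theta_t)\le U_g(\theta^*)+\epsilon/4$.

Put $u=g-\theta^*$, so that $|\ell_i(g)-\ell_i(\theta^*)|\le|\langle a_i,u\rangle|$. At $\theta^*$, the $i$th bracket exceeds $h_\tau(\ell_i(\theta^*))$ by at most $\frac\beta2\langle a_i,u\rangle^2$. The excess is zero if $\ell_i(g)$ and $\ell_i(\theta^*)$ are both at most $\tau$. Therefore
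$$R_\alpha(\theta_t)\le e^{\beta\tau}R_\alpha(\theta^*)+E(u)+\epsilon/4,\tag{10}$$
where
$$E(u):=\frac\beta2\sum_i\pi_i\langle a_i,u\rangle^2\,\mathbf 1\big[\ell_i(\theta^*)>\tau/2\ \text{ or }\ |\langle a_i,u\rangle|>\tau/2\big].$$
Let $Z\sim\mathcal N(0,\nu^2I_d)$ and $\bar E=\mathbb E\,E(Z)$.

*Case $\epsilon\ge6\beta$.* Here $\tau\ge3$ and $\beta\tau=\epsilon/2$. Since $h(\tau/2)\ge\frac\tau2e^{-1/4}$, Markov's inequality shows that the examples with $\ell_i(\theta^*)>\tau/2$ have total probability at most $2/\tau$. Moreover,
$$\mathbb P\big(|\langle a_i,Z\rangle|>\tau/2\big)\le2e^{-\tau^2/(8\nu^2)}=2/\tau^2,\qquad\mathbb E\langle a_i,Z\rangle^4\le3\nu^4.$$
The Cauchy–Schwarz inequality gives
$$\bar E\le\frac\beta2\cdot\frac{(2+\sqrt6)\nu^2}{\tau}\le\frac{\beta\tau}6=\frac\epsilon{12}.$$
Also $(e^{\epsilon/2}-1)\log2\le0.45\epsilon$. So if $E(u)\le2\bar E$, then (10) bounds the excess risk by $0.9\epsilon$.

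*Case $\epsilon<6\beta$.* Here $\tau=0$ and $\bar E\le\beta\nu^2/2=\epsilon/4$. So if $E(u)\le2\bar E$, then the excess risk is at most $3\epsilon/4$.

The set $\mathcal K=\{u:E(u)\le2\bar E\}$ is symmetric, and $\mathbb P(Z\in\mathcal K)\ge1/2$. Shifting the Gaussian density and using the symmetry gives
$$\mathbb P(g-\theta^*\in\mathcal K)=e^{-\|\theta^*\|^2/(2\nu^2)}\,\mathbb E\Big[\mathbf 1_{\mathcal K}(Z)\cosh\frac{\langle\theta^*,Z\rangle}{\nu^2}\Big]\ge\tfrac12e^{-r^2/(2\nu^2)}.$$
Some round thus succeeds with probability at least $1-e^{-2}>2/3$. The spare $\epsilon/10$ absorbs finite-precision arithmetic.

Finally, $r^2/(2\nu^2)$ equals $32(\beta r/\epsilon)^2\log\tau$ in the first case, and $\beta r^2/\epsilon\le6(\beta r/\epsilon)^2$ in the second. Both are at most $32N$. ∎

### A.4 Proof of Theorem 3

We reparameterize predictions so that the loss becomes convex. We then approximate the reparameterized linear model, in relative error, by a function of small kernel norm.

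**A convex reparameterization.** The function $\psi(z)=l(-z)-l(z)$ is an odd increasing bijection from $\mathbb R$ onto $(-1/\beta,1/\beta)$. Define $\Psi(\psi(z))=l(z)$, and set $\Psi(t)=[-t]_+$ for $|t|\ge1/\beta$. By (5),
$$\Psi'(\psi(z))=-\frac{w(z)}{w(z)+w(-z)}=-\sigma(-z/\alpha).$$
So $\Psi$ is convex, nonincreasing and $1$-Lipschitz. It also satisfies $\Psi(t)\ge[-t]_+$. Consequently,
$$\Psi(\zeta t)\le\Psi(t)+\frac\epsilon4\big(\Psi(t)+\Psi(0)\big)\quad\text{whenever }|\zeta-1|\le\epsilon/4.\tag{11}$$
For $t<0$ this follows from the Lipschitz bound and $|t|\le\Psi(t)$. For $t\ge0$ it follows from monotonicity and from convexity on $[0,t]$.

**Approximating $\psi$.** We have $\psi(z)=z\,\phi(\beta z)\,\sigma(|z|)^\beta$, where $\phi(x)=\int_0^1e^{-t|x|}dt$. This function satisfies $|\phi'|\le\phi$ away from $0$, and $1\le(1+|x|)\phi(x)\le2$. Hence
$$|\phi(x+y)-\phi(x)|\le2|y|(1+|y|)\,\phi(x).$$
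Let $J$ have density proportional to $(\sin(t/4)/t)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$. Set $\tilde\phi(x)=\mathbb E\,\phi(x+c\epsilon J)$. For a small absolute constant $c>0$, we get $|\tilde\phi/\phi-1|\le\epsilon/20$.

Since $1\le\sigma(|z|)^{-\beta}\le2^\beta\le1+\epsilon/6$, the odd function $\tilde\psi(z)=z\tilde\phi(\beta z)$ equals $\zeta(z)\psi(z)$ with $|\zeta(z)-1|\le\epsilon/4$. Let $\theta^*$ be the best linear model, with risk $R^*\le\log2$, and put $f^*(x)=\tilde\psi(\langle\theta^*,x\rangle)$. By (11),
$$\mathbb E\,\Psi(Yf^*(X))\le R^*+\epsilon/2.$$

**The kernel norm.** The function $\tilde\phi$ is bounded by $1$ and has spectrum in $[-1/(c\epsilon),1/(c\epsilon)]$. It is therefore entire, and Bernstein's inequality (Boas, 1954, Chapter 11) gives $|\tilde\phi^{(j)}(0)|\le(c\epsilon)^{-j}$.

In the Hilbert space of the kernel $\sum_{j\ge0}2^{-j}\langle x,x'\rangle^j$, the function $\langle\theta^*,\cdot\rangle^j$ has norm at most $(\sqrt2r)^j$. Expanding $\tilde\phi$ in its Taylor series gives
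$$\|f^*\|\le\sqrt2\,r\exp\Big(\frac{\sqrt2\,\beta r}{c\epsilon}\Big)=:\Gamma.$$

**Learning.** The kernel is at most $2$ on the unit ball. Averaged projected stochastic gradient descent on $\{\|f\|\le\Gamma\}$ therefore has expected excess $\Psi$-risk at most $\sqrt2\,\Gamma/\sqrt n$ after $n$ examples (Shalev-Shwartz and Ben-David, 2014, Chapter 14). It runs in time $\mathrm{poly}(n,d)$ using kernel evaluations. By Markov's inequality, $n=O(\Gamma^2/\epsilon^2)$ examples give, with probability $2/3$, a function $f$ with $\mathbb E\,\Psi(Yf(X))\le R^*+3\epsilon/4$.

Clip $f$ to $[-\psi(z_0),\psi(z_0)]$, where $z_0=\log(4/\epsilon)$, and let $H$ be $\psi^{-1}$ of the result. Clipping increases $\Psi(Yf(X))$ by at most $l(z_0)\le\epsilon/4$. Hence $\mathbb E\,l(YH(X))\le R^*+\epsilon$. ∎
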